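# Global Convergence of Noise-Adaptive Extended Kalman Filter-Based Training of Recurrent Neural Networks Under Realizability, Excitation, and Known Noise Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*— In extended Kalman filter-based training of recurrent neural networks, the process noise covariance (Q) can be estimated from the filter's own weight corrections. This paper analyzes the resulting closed loop and its coupling with the measurement noise parameter (R). The targets are outputs of a network of the trained architecture, plus independent noise with full support, finite moments, and known variance σ². The weights are confined to a compact set with the global minimizers in its interior, and the hidden state is reset at each epoch. The usual positive semidefinite estimate of Q is used, with an arbitrarily small shrinkage toward a multiple of the identity. For networks whose information matrix is nonsingular throughout the weight set, a sharp threshold is proved. If R = σ², apart from a safeguard at large covariance, the weights converge almost surely to a global minimizer from every initial condition, however many local minima there are. No restart, injected noise, or cooling schedule is used. A smaller R prevents convergence, and a larger R permits trapping. An R adaption law is also given that retains global convergence and makes the averaged weights attain the Gaussian Cramér–Rao bound. With noisy probing steps added, this law drives the excess error to zero for every analytic network, without any rank condition.**

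***Index Terms*— Adaptive training algorithm, covariance matching, extended Kalman filter, global convergence, recurrent neural network.**

## I. Introduction

The extended Kalman filter (EKF) trains a recurrent neural network (RNN) by treating its weights as a state to be estimated. Its behavior is governed by two design parameters, the measurement noise covariance R and the process noise covariance Q. Practitioners have long observed that a nonzero Q accelerates training and helps to avoid poor local minima [1]. A fixed nonzero Q, however, keeps the weights fluctuating on noisy data, whereas with Q = 0 they can freeze in the wrong basin.

Wang and Huang [2] proposed adapting both parameters. They chose R by a Lyapunov argument that rests on an assumed bound for the linearization residual, and they estimated Q by approximate maximum likelihood from a window of recent weight corrections. They left open a mathematical account of how the two parameters interact. The difficulty is a feedback loop: the corrections determine Q, which determines the gain, which determines the next corrections.

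This paper shows that this loop performs global optimization when R is set correctly. The setting is a realizable target with independent, full-support noise of known variance $\sigma^2$, a compact weight set with interior global minimizers, and epochs that begin from a known hidden state. The estimate of Q is used in its standard positive semidefinite form, with arbitrarily small shrinkage, and R is raised when the covariance becomes large. If the information matrix is nonsingular throughout the weight set, the following hold from every initial condition.

1) With $R=\sigma^2$, the weights converge almost surely to a *global* minimizer. With $R<\sigma^2$ they are almost surely dense in the weight set, and with $R>\sigma^2$ they can be trapped (Theorem 1).
2) With $R=\sigma^2+\kappa\sqrt{\operatorname{tr}P}$, where $P$ is the filter covariance and $\kappa>0$, convergence is again global. The averaged weights are asymptotically normal with the Gaussian Cramér–Rao covariance (Theorems 2 and 3).
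3) With $R=\sigma^2$ and a unique global minimizer, the filter generates its own random cooling schedule. After $n$ epochs, $\sqrt n\operatorname{tr}P$ has an explicit limit law (Theorem 4).

For analytic networks, Theorem 2 also gives convergence of the excess error to zero without the rank condition, provided that noisy probing steps are added. None of the results requires convexity, a bound on the linearization residual, or contractive hidden dynamics.

Section II reviews earlier work and specifies the network and the algorithm. Section III analyzes the closed loop. Sections IV and V treat global convergence and convergence speed. Section VI gives two case studies, and Section VII discusses the limits of the results.

## II. Preliminary

### A. Earlier Convergence Studies

Guarantees for EKF-type training of general nonlinear models are mainly of three kinds.

1) Dead-zone filters bring the error down to a level set by an assumed bound on the linearization residual [3], [4].
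2) Stochastic approximation and incremental least squares arguments lead to stationary points [5], [6].
3) Local results apply near a minimizer [7]. In particular, averaged stochastic Gauss–Newton iterates are efficient on the event that they converge to the true parameter [8].

These results do not exclude poor local minima.

The Q estimator of [2] belongs to the covariance matching family [9]–[11]. It is derived for a filter that is already optimal and in steady state, and the lack of convergence guarantees for it is noted in [12].

Global convergence has been obtained for other recursions. Annealed stochastic approximation converges in probability under logarithmic cooling [13], and state-dependent injected noise gives an algebraic rate in probability [14]. Perturbed Bayesian inference converges almost surely at the parametric rate up to a logarithmic factor, using at least $2^d$ particles for $d$ parameters [15].

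Two earlier ideas are closest to the present work. Barkai, Seung, and Sompolinsky [16] argued, through an asymptotic scaling analysis, that an error-dependent learning rate can both escape local minima and converge. Wojtowytsch [17] proved almost sure global convergence of stochastic gradient descent when the gradient noise vanishes at the minimizers, by combining repeated chances of reaching them with a positive probability of capture. That general scheme is also followed below. Here, however, the noise does not vanish at the minimizers, and the gain is a random matrix that must switch itself off at the global minimizers and nowhere else.

### B. RNN Structure and Training Data

An epoch has $T$ steps and an input sequence $z=(z_t)$. For a fixed weight vector $w\in\mathbb R^d$, the hidden state $\xi_t$ and the scalar output $f_t$ are

$$\xi_t=\phi(\xi_{t-1},z_t,w),\qquad f_t(w,z)=\psi(\xi_{t-1},z_t,w),\tag{1}$$

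where $\xi_0$ is known.

*Assumption 1:* The maps $\phi$ and $\psi$ are $C^\infty$, and one weight is an additive output bias. The weight set is $\Theta=\mathbb R^{d_1}\times\Theta_0$, where $\Theta_0$ is compact and convex with nonempty interior, and the network is $2\pi$-periodic in the first $d_1\ge0$ weights. Compactness and uniqueness in $\Theta$ are understood modulo these periods.

*Assumption 2:* The targets are $y_t=f_t(w^*,z)+v_t$ for some $w^*\in\Theta$. Each epoch uses an independent copy of $(z,v)$. The input $z$ has compact support and may be deterministic. The $v_t$ are independent of each other and of $z$. Each has mean zero, variance $\sigma^2$, finite moments of all orders, and support $\mathbb R$.

*Notation 1:* Put $u_t=f_t(w,z)-f_t(w^*,z)$ and $h_t=\nabla_wf_t(w,z)$. The excess error, the information matrix, and the set of global minimizers are

$$L(w)=\tfrac12\,\mathbb E\sum_tu_t^2,\qquad G(w)=\mathbb E\sum_th_th_t^\top,\qquad \mathcal M=\{w\in\Theta:L(w)=0\}.\tag{2}$$

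*Assumption 3:* The set $\mathcal M$ lies in the interior of $\Theta$, and one of two cases holds.

- *Case I:* $G(w)\succ0$ for all $w\in\Theta$.
- *Case II:* The maps $\phi,\psi$ are real analytic, and the last $d$ steps of each epoch are *probes*. In the $i$th probe, $u_t=0$, the vector $h_t$ is a fixed nonzero multiple of the $i$th unit vector, and $v_t$ is generated artificially. The sums in (2) include the probes.

In both cases, $G\succ0$ on $\Theta$ and $\nabla L=\mathbb E\sum_tu_th_t$.

*Remark 1:* Case I is the excitation condition (H*) of [8]. It allows arbitrarily many local minima, as Section VI shows. The probes resemble the artificial regressors of [8], except that they carry noise.

### C. EKF-Based Training Algorithm

An epoch starts from $(w_1,P_1)=(w,P)$, with $w\in\Theta$ and $P\succ0$. Write $\tau=\operatorname{tr}P$. The network is run with the current weights $w_t$ at step $t$, and derivatives are propagated by real-time recurrent learning:

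$$J_t=\phi_\xi J_{t-1}+\phi_w,\qquad J_0=0,\qquad \tilde h_t^\top=\psi_\xi J_{t-1}+\psi_w .$$

The observed difference between output and target is written $e_t=\tilde u_t-v_t$. For a probe, $\tilde u_t=0$ and $\tilde h_t=h_t$. With the scalar $r$ in the role of R, the update is

$$B_t=r+\tilde h_t^\top P_t\tilde h_t,\qquad K_t=P_t\tilde h_t/B_t,\qquad \Delta_t=-K_te_t,\tag{3}$$

$$P_t^+=P_t-B_tK_tK_t^\top,\qquad w_{t+1}=\Pi_t(w_t+\Delta_t),\qquad P_{t+1}=P_t^++Q_t.\tag{4}$$

Here $\Pi_t$ is the projection onto $\Theta$ in the norm defined by $(P_t^+)^{-1}$.

The *Q adaption law* is

$$\hat Q_t=\sum_{j\le t}c_{tj}\Delta_j\Delta_j^\top,\qquad Q_t=(1-\alpha)\hat Q_t+\alpha\,\frac{\operatorname{tr}\hat Q_t}{d}\,I,\tag{5}$$

where $\alpha\in(0,1]$ and the constants $c_{tj}\ge0$ satisfy $\sum_{t=j}^Tc_{tj}=1$.

The *R adaption law* is

$$r=\rho(\tau),\tag{6}$$

where $\rho:[0,\infty)\to(0,\infty)$ is continuous and tends to infinity at infinity.

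*Remark 2:* For a sliding window of length $N$, take $c_{tj}=1/N$ when $0\le t-j<N$, and release any outstanding weight at $t=T$. Then $\hat Q_t$ is the estimator [2, eq. (44)] without its covariance difference term. That term can make Q indefinite and is commonly dropped [11], [12].

*Remark 3:* The choice $\rho(\tau)=r_0+\max(\tau-\bar\tau,0)$ is a constant R with a safeguard that acts only above an arbitrarily large level $\bar\tau$.

The next epoch starts from $(w',P')=(w_{T+1},P_{T+1})$. The states $(w(n),P(n))$ after $n$ epochs therefore form a time-homogeneous Markov chain. Assumptions 1–3 and the algorithm (3)–(6) are in force throughout.

## III. Closed-Loop Analysis of the Adaption Laws

In all proofs the outputs are divided by $\sigma$. This leaves $w$ and $P$ unchanged and makes $\sigma=1$.

*Notation 2:* The drift of a function $g$ is $\mathcal Ag=\mathbb E[g(w',P')]-g(w,P)$. The symbol $O_v(y)$ denotes a quantity bounded by $Cy(1+\max_t|v_t|)^C$, so that each of its moment norms is $O(y)$. Positive constants $c,C$ may change from line to line. The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$.

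*Notation 3:* The shape of the covariance, its equilibrium value, and their difference are

$$S=P/\tau,\qquad S_*(w)=G(w)^{-1/2}/\operatorname{tr}G(w)^{-1/2},\qquad D=S-S_*(w).$$

Also put $F=\alpha\,[\,d^{-1}\operatorname{tr}(SGS)I-SGS\,]$. Both $D$ and $F$ have trace zero, and $F=0$ if and only if $D=0$.

### A. Expansion Over One Epoch

An epoch has finitely many steps, and its weights and inputs range over compact sets. Hence $\tilde u_t$ and $\tilde h_t$ are bounded, say $|\tilde u_t|\le\bar u$, and

$$|\tilde u_t-u_t|+|\tilde h_t-h_t|\le C\max_{j\le t}|w_j-w|.\tag{7}$$

Taking traces in (4) and (5) gives the exact balance

$$\tau'-\tau=\sum_t|K_t|^2(e_t^2-B_t).\tag{8}$$

Since $(P_t^+)^{-1}=P_t^{-1}+\tilde h_t\tilde h_t^\top/r$ and $P_t^+\succeq(r/B_t)P_t$,

$$\|P_{t+1}^{-1}\|\le\|P_t^{-1}\|+C,\qquad 1/\operatorname{tr}P_{t+1}\le1/\operatorname{tr}P_t+C.\tag{9}$$

In particular, $\sum_n\tau(n)=\infty$, and $\tau'\ge\tau/2$ for small $\tau$. The latter bound controls the remainders in the Taylor expansions below.

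Finally, $\Pi_t$ is nonexpansive in its norm and $(P_t^+)^{-1}\Delta_t=-\tilde h_te_t/r$. Therefore

$$|w_{t+1}-w_t|^2\le\|P_t\|\,(\tilde h_t^\top K_t)\,e_t^2/r.\tag{10}$$

*Lemma 1:* Let $\tau\le1$. Then $w'-w=O_v(\tau)$, $P'-P=O_v(\tau^2)$, and

$$\mathcal A\tau=r^{-2}\,\mathbb E\sum_t|Ph_t|^2\,(u_t^2+1-r-h_t^\top Ph_t)+O\big(\tau^3(\sqrt L+|r-1|+\tau)\big),\tag{11}$$

$$\mathcal AP=\tau^2\big[F+F_++O(|r-1|+\tau)\big],\qquad 0\preceq F_+\preceq CL\,I,\tag{12}$$

$$|\mathcal Aw|\le C(\tau\sqrt L+\tau^2),\qquad \mathcal AL\le C(\tau L+\tau^2).\tag{13}$$

On each compact subset of the interior of $\Theta$,

$$w'-w=-r^{-1}P\sum_th_t(u_t-v_t)+O_v(\tau^2).\tag{14}$$

*Proof:* We have $|\Delta_t|\le C(1+|v_t|)\operatorname{tr}P_t$ and $\operatorname{tr}P_t\le\tau+\sum_{j<t}|\Delta_j|^2$. Induction on $t$ gives $\operatorname{tr}P_t=O_v(\tau)$, and hence $P_t-P=O_v(\tau^2)$. Then (10) gives $w_t-w=O_v(\tau)$, and (7) gives

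$$K_t=Ph_t/r+O_v(\tau^2).$$

At a distance at least $\delta$ from the boundary, the projection acts only if $\sum_t|\Delta_t|\ge\delta$. The indicator of this event is $O_v(\tau)$, which proves (14).

Since $|\nabla L|\le C\sqrt L$, (14) implies (13) near $\mathcal M$. Elsewhere $L$ is bounded below, and (13) follows from $w'-w=O_v(\tau)$.

The noise $v_t$ is independent of $K_t$, $B_t$, and $\tilde u_t$. Thus (8) gives, for every $\tau$,

$$\mathcal A\tau=\mathbb E\sum_t|K_t|^2(\tilde u_t^2+1-B_t).\tag{15}$$

Now substitute $|K_t|^2=|Ph_t|^2/r^2+O_v(\tau^3)$ and

$$\tilde u_t^2-B_t=u_t^2-r-h_t^\top Ph_t+O_v(\tau|u_t|+\tau^2).$$

This yields (11).

Let $\mathcal S(X)=(1-\alpha)X+\alpha d^{-1}(\operatorname{tr}X)I$. The same expansion of $K_t$ gives

$$\mathcal AP=-r^{-1}PGP+r^{-2}\mathcal S(PGP)+r^{-2}\mathcal S\Big(P\,\mathbb E\sum_tu_t^2h_th_t^\top\,P\Big)+O(\tau^3).$$

Since $\mathcal S(PGP)-PGP=\tau^2F$, this is (12). ■

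### B. Nondivergence and Reachability

*Lemma 2:* Let $\tau_0>0$ be sufficiently small. Almost surely, either $\tau(n)\le\tau_0$ for all large $n$, or some bounded interval $[\tau_0,\tau_1]$ contains $\tau(n)$ infinitely often.

*Proof:* By (9), one epoch cannot take $\tau$ from above $1$ to below $\tau_0$. If both alternatives fail, it follows that $\tau(n)\to\infty$.

Choose $\tau_2$ so that $\rho(\tau)\ge1+\bar u^2$ for $\tau\ge\tau_2$. By (15), $\mathcal A\tau\le0$ there. Started at any epoch and stopped on falling below $\tau_2$, the trace is a nonnegative supermartingale and has a finite limit. Hence $\tau(n)\to\infty$ has probability zero. ■

The next lemma shows that the measurement noise can take the filter anywhere. For suitable noise values, the nonlinear filter behaves exactly like a linear filter with noise-free data. The quadratic Lyapunov function of [2], [3] then has no residual term.

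*Lemma 3:* Fix $w^\dagger\in\Theta$, $\eta>0$, and $0<\tau_0<\tau_1$. The probability of ever entering

$$\mathcal O=\{|w-w^\dagger|<\eta,\ \tau<\eta\}$$

is bounded below by a positive constant over all initial states with $\tau_0\le\tau\le\tau_1$.

*Proof: Step 1 (a path into $\mathcal O$).* In each epoch, choose $z$ in the support of the input law such that

$$\sum_t|Ph_t|^2\ge\operatorname{tr}(PGP)\ge c\tau^2.$$

Choose the noise values successively so that $e_t=\tilde h_t^\top(w_t-w^\dagger)$.

Let $V_t=(w_t-w^\dagger)^\top P_t^{-1}(w_t-w^\dagger)$. Since $w_t+\Delta_t-w^\dagger=P_t^+P_t^{-1}(w_t-w^\dagger)$, the measurement update lowers $V_t$ by exactly $e_t^2/B_t$. Neither the projection nor the addition of $Q_t$ raises it. The sum of $e_t^2/B_t$ over all steps of all epochs is therefore finite.

By (8), all sufficiently late epochs satisfy $\tau'-\tau\le-\frac12\sum_tB_t|K_t|^2$ and $|\Delta_t|^2\le\frac12B_t|K_t|^2$. Thus $P_t$ and $B_t$ stay bounded, while $K_t$ and $e_t$ tend to zero. The changes of $w$ and $P$ within an epoch tend to zero by (4), (5), and (10).

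It follows from (7) that $Ph_t-B_tK_t\to0$. The choice of $z$ now forces $\tau(n)\to0$. Since $|w-w^\dagger|^2\le\tau V$, the path enters $\mathcal O$.

The state after finitely many epochs is continuous in the initial state, inputs, and noises, and the chosen values lie in the support of their law. The hitting probability of $\mathcal O$ is thus positive. By Fatou's lemma it is also lower semicontinuous, so it is bounded below on each compact set $\{cI\preceq P\preceq CI\}$.

*Step 2 (entering such a compact set).* Constants in this step may depend on $\tau_0$ and $\tau_1$. The variable $\sum_t|Ph_t|^2$ is bounded and has mean at least $c\tau_0^2$. With probability bounded below, therefore, this variable exceeds a constant $c_1>0$ and every $v_t$ lies in $(\bar u+1,\bar u+2)$.

On this event, $1\le|e_t|\le C$ and $\|P_t\|\le C$. Put $\bar K=\max_t|K_t|$. If $\bar K\le1$, then $\|P_t-P\|\le C\bar K^2$, and (10) gives $|w_t-w|\le C\bar K^{1/2}$. By (7), $|Ph_t|\le C\bar K^{1/2}$. Hence $\bar K\ge c_2>0$.

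By (5), some $Q_t\succeq\alpha c_2^2I/(dT)$. Then (9) gives $cI\preceq P'\preceq CI$, and Step 1 applies. ■

### C. Growth of the Covariance Away From the Global Minimizers

*Lemma 4:* Suppose that $\rho(0)=\sigma^2$, and let $\delta>0$. There is $C_0$ such that the following holds for all sufficiently small $\tau_0$. Let $\nu$ be the first epoch at which either $\tau>\tau_0$, or both $L<\delta$ and $|D|<\delta$. From every state with $\tau\le\tau_0$,

$$\mathbb E\nu\le C_0/\tau.$$

*Proof:* Let $\lambda$ be the least eigenvalue of $S$. For $\varepsilon>0$, put

$$S_\varepsilon=S+\varepsilon I,\qquad \ell=(\lambda+\varepsilon)^{-1},\qquad \Lambda=\operatorname{tr}\big[G(w)^{-1}(P+\varepsilon\tau I)^{-1}\big].$$

Below, $o(1)$ is uniform in $(w,S)$ as $\tau\to0$ with $\varepsilon$ fixed.

Expand $\Lambda$ using (12) and (13). The term $F_+$ can only lower it, and its gradient in $w$ is $O(\ell/\tau)$. Therefore

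$$\mathcal A\Lambda\le-g_\varepsilon+C\ell\sqrt L+o(1),\qquad g_\varepsilon=\operatorname{tr}\big[(S_\varepsilon GS_\varepsilon)^{-1}F\big].\tag{16}$$

Since $\operatorname{tr}(SGS)\ge c$ and $\|S_\varepsilon^{-1}S\|\le1$, we have $g_\varepsilon\ge c\ell^2-C$. These constants, and the constant in (16), do not depend on $\varepsilon$.

The output bias gives $|h_t|\ge c$, so (11) implies

$$\mathcal A(1/\tau)=-\tau^{-2}\mathcal A\tau+O(\tau)\le-c\lambda^2L+o(1).\tag{17}$$

Choose $\lambda_0>0$ so small that $-g_\varepsilon+C\ell\sqrt L\le-1$ whenever $\lambda\le\lambda_0$ and $\varepsilon\le\lambda_0$.

On the compact set $\{\lambda\ge\lambda_0\}$, the function $g_\varepsilon$ converges uniformly, as $\varepsilon\to0$, to

$$g_0=\alpha\big[d^{-1}\operatorname{tr}(SGS)\operatorname{tr}\big((SGS)^{-1}\big)-d\big].$$

By the Cauchy–Schwarz inequality, $g_0\ge0$. Equality holds only when $SGS$ is a multiple of $I$, that is, when $D=0$. Make three further choices in order.

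1) Choose $\gamma\in(0,1/3]$ with $g_0\ge3\gamma$ on $\{\lambda\ge\lambda_0,\ |D|\ge\delta\}$.
2) Choose $\varepsilon\le\lambda_0$ with $|g_\varepsilon-g_0|\le\gamma/2$ on $\{\lambda\ge\lambda_0\}$.
3) Choose $C_1$ so large that $C\sqrt L/\lambda_0-C_1c\lambda_0^2L$ is at most $\gamma/2$ for all $L\ge0$, and at most $-3\gamma$ for $L\ge\delta$.

If $L\ge\delta$ or $|D|\ge\delta$, then (16) and (17) give

$$\mathcal A(\Lambda+C_1/\tau)\le-2\gamma+o(1).$$

This is at most $-\gamma$ when $\tau\le\tau_0$ and $\tau_0$ is small. Since $0\le\Lambda+C_1/\tau\le C/\tau$, optional stopping proves the lemma. ■

### D. Capture by the Global Minimizers

Two regimes are considered.

- *Critical regime:* Case I holds, and $\rho(\tau)=\sigma^2$ for all small $\tau$. Put $p=3$.
- *Square-root regime:* Case I or II holds, and $\rho(\tau)=\sigma^2+\kappa\sqrt\tau$ with $\kappa>0$. Put $p=2$.

*Lemma 5:* In either regime there is $\delta>0$ such that the event

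$$\mathcal E=\Big\{L(w(n))\to0,\ \ D(n)\to0,\ \ \sum_n\tau(n)^p<\infty\Big\}$$

has probability at least $1/2$ from every state with $\max(L,|D|,\tau)<\delta$.

*Proof:* All estimates are made where $L$, $|D|$, and $\tau$ are small.

In Case I, the Hessian of $L$ at a point of $\mathcal M$ equals $G\succ0$. Thus $\mathcal M$ is finite and $|\nabla L|^2\ge cL$ near it. In Case II, $L$ is analytic. The Łojasiewicz inequality [18] states that each zero of $L$ has a neighborhood on which $|\nabla L|\ge cL^\theta$ for some $\theta<1$. In both cases, compactness gives

$$L=o(|\nabla L|)\quad\text{as }L\to0.\tag{18}$$

*Step 1 (error and shape).* By (14), $\mathcal AL\le-c\tau|\nabla L|^2+C\tau^2$. By (12), (14), and (18),

$$D'-D=O_v(\tau),\qquad \mathcal AD=\tau F+O\big(\tau(|\nabla L|+\sqrt\tau)\big).$$

The matrix $S_*GS_*$ is a multiple of $I$, and $GS_*=S_*G\succ0$. Since $\operatorname{tr}D=0$,

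$$\operatorname{tr}(DF)=-\alpha\big[2\operatorname{tr}(D^2GS_*)+\operatorname{tr}(D^3G)\big]\le-c|D|^2.$$

Young's inequality now gives $\mathcal A|D|^2\le-c\tau|D|^2+C\tau|\nabla L|^2+C\tau^2$. For a small fixed $\mu>0$, the function $W=L+\mu|D|^2$ therefore satisfies

$$\mathcal AW\le-c\tau\big(|\nabla L|^2+|D|^2\big)+C\tau^2,\qquad W'-W=O_v(\tau\sqrt W+\tau^2).\tag{19}$$

*Step 2 (square-root regime).* Equation (11) gives $\mathcal A\tau\le C\tau^2L-c\tau^{5/2}$. By concavity of the square root and Young's inequality,

$$\mathcal A\sqrt\tau\le C\tau L^2-c\tau^2.$$

Put $\Psi=W+C_1\sqrt\tau$, with $C_1$ large enough to absorb the term $C\tau^2$ in (19). Then shrink the neighborhood until, by (18), the gradient term absorbs $C_1C\tau L^2$. Since $|\nabla L|^2+|D|^2\ge cW^2$, this gives

$$\mathcal A\Psi\le-c(\tau^p+\tau W^2).\tag{20}$$

*Step 3 (critical regime).* Here the drift of $\tau$ has no definite sign, and a perturbed Lyapunov function in the sense of [19] is needed. Let $w^\circ\in\mathcal M$ be the nearby minimizer. Put $x=w-w^\circ$ and $\vartheta=\sqrt W+\tau$, and write $h_t^\circ$, $G_\circ$, $S_\circ$ for the values of $h_t$, $G$, $S_*$ at $w^\circ$. Define

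$$H=\mathbb E\sum_t|S_\circ h_t^\circ|^2\,h_t^\circ h_t^{\circ\top}\succ0,\qquad a=\operatorname{tr}(HS_\circ)>0.\tag{21}$$

We have $u_t=h_t^{\circ\top}x+O(|x|^2)$, $h_t=h_t^\circ+O(|x|)$, and $S=S_\circ+O(\vartheta)$. Hence (11) becomes

$$\mathcal A\tau=\tau^2x^\top Hx-a\tau^3+O\big(\tau^2(|x|^2+\tau)\vartheta\big).\tag{22}$$

Since $S_\circ G_\circ=G_\circ S_\circ\succ0$, the Lyapunov equation $MS_\circ G_\circ+G_\circ S_\circ M=H$ has a solution $M\succ0$. Multiplying it by $S_\circ$ and taking traces gives

$$\operatorname{tr}(MS_\circ G_\circ S_\circ)=a/2.\tag{23}$$

Let $q\ge0$ be a smooth function on $\Theta$ that equals the corresponding form $x^\top Mx$ near each minimizer. By (14) and (23),

$$\mathcal Aq=-\tau x^\top Hx+\tfrac12a\tau^2+O\big(\tau(|x|^2+\tau)\vartheta\big).$$

Put $\Phi_\beta=\tau(1+\beta q)$. In computing its drift, the terms $q\,\mathcal A\tau$ and $\mathbb E[(\tau'-\tau)(q'-q)]$ fit within the remainder of (22). Consequently,

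$$\mathcal A\Phi_\beta=-(\beta-1)\tau^2x^\top Hx-(1-\beta/2)a\tau^3+O\big(\tau^2(|x|^2+\tau)\vartheta\big).\tag{24}$$

With $\beta=3/2$, both leading terms are negative and together dominate the remainder. Thus $\mathcal A\Phi_{3/2}\le-c\tau^3$.

In Case I, (19) gives $\mathcal AW\le-c\tau W+C\tau^2$. Hence

$$\mathcal A(W^2)=2W\mathcal AW+\mathbb E(W'-W)^2\le-c\tau W^2+C\tau^3.$$

So (20) holds for $\Psi=W^2+C_1\Phi_{3/2}$ when $C_1$ is large.

*Step 4 (capture).* In both regimes, (20) holds on a set $\mathcal N=\{W<\delta_1,\ \tau<\delta_1\}$. The function $\Psi$ is nonnegative, is bounded away from zero outside $\mathcal N$, and tends to zero exactly when $(W,\tau)\to0$. By the maximal inequality for supermartingales, the chain remains in $\mathcal N$ forever with probability at least $1/2$ if $\delta$ is small.

On that event, $\Psi$ converges and $\sum(\tau^p+\tau W^2)<\infty$ almost surely. Since $\sum\tau=\infty$, it follows that $\liminf W=0$. The limit of $\Psi$ is therefore zero, and $W\to0$. ■

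*Remark 4:* The factor $1/2$ in (23) is what makes the critical regime converge. The filter allows for both measurement noise and a drift of the true weights, but only the former is present. Near a global minimizer, its innovations are therefore slightly smaller on average than it predicts, and (8) lowers the covariance.

## IV. Global Training Convergence

### A. Q Adaption Law With Constant R

*Theorem 1:* In Case I, the following hold for every $w(0)\in\Theta$ and $P(0)\succ0$.

1) If $\rho(\tau)=\sigma^2$ for all small $\tau$, then almost surely $P(n)\to0$ and $w(n)$ converges to a point of $\mathcal M$.
2) If $\rho(0)<\sigma^2$, then almost surely every point of $\Theta$ is a limit point of $w(n)$, modulo the periods.
3) Suppose that $\rho(0)>\sigma^2$. Let $\Omega$ be a connected component of a set $\{L<l\}$, with closure in the interior of $\Theta$. If $\sup u_t(w,z)^2<\rho(0)-\sigma^2$, where the supremum is over $t$, $w\in\Omega$, and the support of $z$, then with positive probability $w(n)\in\Omega$ for all large $n$.

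*Proof:* 1) We show that $\mathbb P(\mathcal E)=1$ in either regime of Section III-D. Let $\pi(w,P)$ be the probability of $\mathcal E$ from $(w,P)$. Take $\delta$ from Lemma 5. Then take $C_0$ and a small $\tau_0<\delta$ from Lemmas 2 and 4, with $\rho\ge1$ on $[0,\tau_0]$.

We first claim that

$$\pi\ge1/8\quad\text{on }\{L<\eta,\ \tau<\eta\}\tag{25}$$

for some $\eta\in(0,\tau_0/2)$, whatever the shape of $P$.

Start in this set with trace $\tau$. Put $m=\lceil8C_0/\tau\rceil$, and let $\nu'$ be the first epoch at which the trace exceeds $2\tau$. Lemma 4 gives $\mathbb P(\nu>m)\le1/8$.

By (13) and Gronwall's inequality, $\mathbb EL(w(n\wedge\nu'))\le C\eta$ for $n\le m$. Since $r\ge1$ before $\nu'$, (11) gives $\mathcal A\tau\le C\tau^2(L+\tau)$ there. Summing,

$$\mathbb E\,\tau(m\wedge\nu')\le(1+C\eta)\tau.$$

Markov's inequality yields $\mathbb P(\nu'\le m)\le5/8$ for small $\eta$. With probability at least $1/4$, therefore, $\nu\le m<\nu'$. On this event the state at epoch $\nu$ satisfies the hypothesis of Lemma 5. This proves (25).

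By (25) and Lemma 3 with $w^\dagger=w^*$, the function $\pi$ is bounded below on every band $\{\tau_0\le\tau\le\tau_1\}$. By Lemmas 2 and 4, the chain almost surely visits either one such band or the set $\{\max(L,|D|,\tau)<\delta\}$ infinitely often. Hence

$$\limsup_n\pi(w(n),P(n))>0\quad\text{almost surely.}$$

The event $\mathcal E$ is shift invariant, so Lévy's zero–one law gives $\pi(w(n),P(n))\to1_{\mathcal E}$. Thus $\mathbb P(\mathcal E)=1$.

Since $\sum\tau(n)^3<\infty$, Lemma 1 and the conditional Borel–Cantelli lemma give $w(n+1)-w(n)\to0$. In Case I the points of $\mathcal M$ are isolated, so $w(n)$ converges to one of them.

2) If $\rho(0)<1$, then (11) gives $\mathcal A\tau\ge c\tau^2$ for small $\tau$. Hence $\mathcal A(1/\tau)\le-c$, and the first alternative in Lemma 2 has probability zero. Some band is thus visited infinitely often. By Lemma 3 and Lévy's law, so is each member of a countable base of open subsets of $\Theta$.

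3) Choose $\inf_\Omega L<l_1<l_2<l$. Let $\tilde L$ equal $1$ outside $\Omega$. On $\Omega$, let it be a smooth nondecreasing function of $L$ that equals $0$ for $L\le l_1$ and $1$ for $L\ge l_2$. Then $\tilde L$ is smooth.

For $w\in\Omega$ and $\tau\le\tau_0$ small, (14) gives $\mathcal A\tilde L\le C\tau^2$, and (11) gives $\mathcal A\tau\le-c\tau^2$. For large $C_1$, the function $\tilde L+C_1\tau$ therefore has nonpositive drift on this set, and it is at least $\min(1,C_1\tau_0)$ outside it.

By Lemma 3, the chain has positive probability of reaching a state where this function is less than half that value. The maximal inequality completes the proof. ■

### B. R Adaption Law

*Theorem 2:* Let $\rho(\tau)=\sigma^2+\kappa\sqrt\tau$ with any $\kappa>0$. In Case I or II, for every $w(0)\in\Theta$ and $P(0)\succ0$,

$$P(n)\to0\quad\text{and}\quad L(w(n))\to0\quad\text{almost surely.}$$

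In Case I, $w(n)$ also converges almost surely to a point of $\mathcal M$.

*Proof:* The proof of Theorem 1, part 1, established $\mathbb P(\mathcal E)=1$ in the square-root regime as well. Its last paragraph gives the assertion for Case I. ■

These theorems describe the coupling asked about in [2]. The value of R at small covariance sets the error level that the filter will accept. The Q law restores the gain whenever the error stays above that level, and the value of R at large covariance prevents divergence.

## V. Training Convergence Speed

Case I is assumed in this section, in one of the two regimes. Write $w_\infty=\lim_nw(n)$.

Almost surely, the chain eventually remains in a small set $\mathcal N$ of Lemma 5 and near a single minimizer $w^\circ$. There are countably many choices of the entry epoch and of $w^\circ$. To prove an estimate in probability, it is therefore enough to fix both, condition on the state at that epoch, and stop the chain when it leaves. Expectations below refer to this stopped chain, with sums ending at the exit time.

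Put $x=w-w^\circ$ and $U=W/\tau$. Lemma 1 gives $1/\tau'-1/\tau=O_v(1)$ and $\mathcal A(1/\tau)=O(L+\sqrt\tau)$. Combining these with (19), for small $\mathcal N$,

$$\mathcal AU\le-c\tau U+C\tau,\qquad U'-U=O_v(\sqrt{\tau U}+\tau).$$

The product rule for increments then gives

$$\mathcal A(U^2)\le-c\tau U^2+C\tau,\qquad \mathcal A(U/\tau)\le-cU+C.\tag{26}$$

### A. Efficiency Under the R Adaption Law

*Theorem 3:* In Case I with $\rho(\tau)=\sigma^2+\kappa\sqrt\tau$, let $\bar w(n)=n^{-1}\sum_{j<n}w(j)$. From every initial condition,

$$\sqrt n\,G(w_\infty)^{1/2}\big(\bar w(n)-w_\infty\big)\ \Rightarrow\ N(0,\sigma^2I).$$

For Gaussian noise, $G/\sigma^2$ is the Fisher information of one epoch, so the Cramér–Rao covariance is attained.

*Proof:* The argument adapts the averaging method of [20] to a random gain. By (20), $\mathbb E\sum_j\tau(j)^2<\infty$. Hölder's inequality, applied to the tails of this series, gives

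$$\mathbb E\sum_{j<n}\tau(j)=o(n^{1/2}),\qquad \mathbb E\sum_{j<n}\sqrt{\tau(j)}=o(n^{3/4}).$$

Sum the first inequality in (26), using $W\le\tau(U^2+1)$, and then sum the bound on $\mathcal A(1/\tau)$. This yields

$$\sum_{j<n}\big(W(j)+\tau(j)\big)=o_P(n^{1/2}),\qquad U(n)=o_P(n^{1/4}),\qquad 1/\tau(n)=o_P(n^{3/4}).\tag{27}$$

The first estimate also holds in expectation.

Let $A=rP^{-1}$, which is $O(1/\tau)$ on $\mathcal N$. Let $\zeta=\nabla L-\sum_th_t(u_t-v_t)$, which is a martingale difference. Since $\nabla L=G_\circ x+O(|x|^2)$, (14) gives

$$G_\circ x=\zeta-A(x'-x)+O_v(W+\tau).\tag{28}$$

By (9), (12), and $F=O(|D|)$,

$$A'-A=O_v(1),\qquad \mathcal AA=O(\sqrt W+\sqrt\tau).$$

Summation by parts writes $\sum A(x'-x)$ as $A(n)x(n)-\sum(A'-A)x'$, up to an initial term. By (27),

$$|A(n)x(n)|\le C\sqrt{U(n)/\tau(n)}=o_P(\sqrt n).$$

Each term $(A'-A)x'$ equals $(A'-A)x+O_v(\tau)$, so its conditional mean and conditional variance are $O(W+\tau)$. The sum of these terms is also $o_P(\sqrt n)$. Hence (28) gives

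$$G(w_\infty)\sum_{j<n}\big(w(j)-w_\infty\big)=\sum_{j<n}\zeta(j)+o_P(\sqrt n).$$

The martingale central limit theorem [21, Cor. 3.1] is used in the following form. If martingale differences have bounded conditional third moments, and their conditional covariances converge almost surely to a random matrix $\Gamma\succ0$, then $(n\Gamma)^{-1/2}\sum_{j<n}\zeta(j)\Rightarrow N(0,I)$. Here $\zeta=O_v(1)$, and its conditional covariance is $G(w)+O(L)\to G(w_\infty)$. ■

The corresponding limit in [8] is stated on the event of convergence to the true parameter. In Theorem 3, convergence to a global minimizer has probability one. Compared with [15], there is no logarithmic loss, and each filter update costs $O(d^2)$ operations for a fixed window. On the other hand, [15] does not require realizability or a known noise level.

### B. Cooling Schedule Under Constant R

*Theorem 4:* In Case I, suppose that $\rho(\tau)=\sigma^2$ for all small $\tau$ and that the global minimizer is unique. In units with $\sigma=1$, let $a$ be given by (21), and let

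$$b=\sum_t\operatorname{Var}(v_t^2)\,\mathbb E|S_\circ h_t^\circ|^4.$$

From every initial condition,

$$\sqrt n\,\operatorname{tr}P(n)\ \Rightarrow\ \big(b\,\chi^2_{3+a/b}\big)^{-1/2}.$$

*Proof:* Put $Z=\Phi_1^{-2}$. By (8) and Lemma 1,

$$\Phi_1'-\Phi_1=\tau^2\sum_t|S_\circ h_t^\circ|^2(v_t^2-1)+O_v(\tau^2\vartheta).$$

By (24), $\mathcal A\Phi_1=-\frac12a\tau^3+O(\tau^3(U+1)\vartheta)$. Taylor expansion gives $Z'-Z=O_v(\sqrt Z)$ and

$$\mathcal AZ=a+3b+O\big((U+1)\vartheta\big),\qquad \operatorname{Var}(Z'\mid w,P)=4bZ\,\big(1+O(\vartheta)\big).\tag{29}$$

By (26), $\mathcal A(Z+C_1U/\tau)\le C-U$ for large $C_1$. Summation and the maximal inequality show that $\sum_{j<n}U(j)$ and $\max_{j\le n}Z(j)$ are $O_P(n)$. Also, $\vartheta(n)\to0$ almost surely.

Consider the step process $Z^n_s=Z(\lfloor ns\rfloor)/n$, which is square integrable by (9). Uniformly on bounded time intervals and in probability, the preceding estimates give three conclusions.

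1) Its accumulated conditional drift tends to $(a+3b)s$.
2) Its accumulated conditional variance differs from $4b\int_0^sZ^n_y\,dy$ by a quantity tending to zero.
3) The sum of the conditional fourth moments of its jumps tends to zero.

By [22, Cor. 2.2], these conditions and $Z^n_0\to0$ imply convergence in law to the unique solution of

$$dZ_s=(a+3b)\,ds+2\sqrt{b\max(Z_s,0)}\,d\mathsf B_s,\qquad Z_0=0,$$

where $\mathsf B$ is a Brownian motion. This solution is $b$ times a squared Bessel process of dimension $3+a/b$, so its law at time $1$ is $b\chi^2_{3+a/b}$. Finally, $Z(n)\tau(n)^2\to1$. ■

Bessel limits for chains with drift inversely proportional to their position go back to Lamperti [23]. In the present case, the perturbation $q$ brings $1/\tau$ into that form.

## VI. Case Studies

### A. A Recurrent Oscillator With Many Local Minima

Let $\xi_t\in\mathbb R^2$ be obtained by rotating $\xi_{t-1}$ through an angle $\omega$, starting from $(1,0)$. With a known amplitude $\gamma\in(0,1]$ and a bias $\theta$, the output is

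$$f_t=\theta+\gamma\cos\omega t.$$

Take $T\ge5$, $\Theta=[-1,1]\times[\delta,\pi-\delta]$ with $0<\delta<\pi/2$, and an interior true parameter $(0,\omega^*)$. A Vandermonde argument shows that the global minimizer is unique.

Here $h_t=(1,-\gamma t\sin\omega t)^\top$. The numbers $t\sin\omega t$ for $t=1,2,3$ are never all equal. Indeed, equality of the first two forces $\cos\omega=1/4$, and the third is then $-\frac94\sin\omega$. Thus Case I holds.

With $\omega=\omega^*+\lambda/T$ and $T\to\infty$,

$$\frac{2L}{T}\ \to\ \theta^2+\gamma^2\Big(1-\frac{\sin\lambda}{\lambda}\Big)$$

locally uniformly in $(\theta,\lambda)$. The number of spurious wells therefore grows without bound with $T$. Theorems 1 and 2 nevertheless give almost sure convergence to the true frequency from inside any of them.

Each such well contains a sublevel component on which $|\theta|\le\gamma$, and hence $|u_t|\le3\gamma$. By Theorem 1, part 3, it traps the filter with positive probability whenever $\rho(0)>\sigma^2+9\gamma^2$. The amplitude can be arbitrarily small. Together with part 2, this shows that $\sigma^2$ is the only constant value of R that gives global convergence for every network in Case I.

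### B. General Analytic Networks

Consider an RNN with analytic activations, such as $\tanh$, and an additive output bias. Suppose that the targets satisfy Assumption 2 for a weight vector with entries in $[-\beta,\beta]$. Write every weight other than the output bias as $\beta\sin w_i$.

The output minus its bias is then bounded, so the biases of all global minimizers lie in a bounded interval. Let $\Theta_0$ contain this interval in its interior, and append the $d$ probes to each epoch. Case II now holds, and Theorem 2 gives $L(w(n))\to0$ almost surely from every initial condition.

The network may have redundant neurons, the minimizers may form a singular set, and the initial weights may all be zero. The recurrent weights of the trained and the true network may lie outside the contractive range.

## VII. Discussion and Conclusion

For realizable targets and under the stated excitation, compactness, and noise assumptions, estimating Q from the weight corrections turns EKF-based training into a globally convergent method. With a constant, safeguarded R, this holds for all networks in Case I precisely when R equals the noise variance. Adding $\kappa\sqrt{\operatorname{tr}P}$ to that value makes the averaged weights efficient in Case I. With probes, it also extends convergence of the error to all analytic networks.

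The results are asymptotic. Lemma 4 bounds the time for which the covariance can stay small away from the global minimizers, but no useful bound is obtained on the total time needed to find the optimal basin. The probability in Lemma 3 may be extremely small.

The proofs also use a known noise variance, fresh noise with full support, a reset of the hidden state at each epoch, and derivatives propagated through the whole epoch. They concern the laws (5) and (6), rather than the literal formulas (12) and (44) of [2]. The case $\alpha=0$, an unknown noise variance, and training along one uninterrupted trajectory are left for future work.
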